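# Sharp Asymptotic Risk Inflation of Regime-Boosted Conformal Tail-Risk Control Under Three-Regime Switching

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ye, Qiu, Zhu and Ladikas calibrate value-at-risk and expected-shortfall forecasts with weights that decay with age and are multiplied by $1+\eta$ when a past regime matches the current one. Their guarantees add a drift penalty that does not shrink with the risk budget $\alpha$. We determine how far this can be improved when a predictable label with $K$ values determines the conditional risk curve. For arbitrary label dynamics, the long-run average risk is at most a constant times $\alpha$, plus a remainder that vanishes as the half-life and window grow. This needs a conditional moment of order $p>1$, but no clipping, thinning or mixing. For three regimes, the best constant over all budgets and stationary models, in the long-half-life limit, is exactly

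$$1+\max\Big\{\frac1{1+\eta},\ \psi-\psi^3\Big\},\qquad \psi=\frac{\eta}{1+\eta}.$$

The extremal examples are cyclic when $\eta$ is below the golden ratio and independent when it is above. For the deployed boost $\eta=2$, the constant is $37/27$. We also find the constant when $K=2$ or $\eta\le K-2$, and locate it within $1/(4(K-1))$ in all remaining cases.

**Keywords:** conformal risk control; value-at-risk; expected shortfall; regime switching; lower bounds

**MSC:** 62G15; 62M10; 91G70

## 1. Introduction

A capital buffer for a turbulent market should be calibrated mainly on turbulent days, but such days are scarce. Ye et al. [1] therefore keep the whole calibration window, discount it with a half-life $h$, and boost the days that share the current regime label. Their implementation has three regimes and triples the weight of a matching day.

Their Proposition 1 bounds the risk of a thinned version of this controller by $\alpha+2B\rho_w\Delta_{\rm reg}$ plus a cumulative mixing cost. Here $B$ bounds the loss, $\rho_w$ is the weight on mismatched days, and $\Delta_{\rm reg}$ is a total-variation distance between regimes. For unclipped losses, their Corollary 1 gives an excess of order $D^{(p-1)/p}$ in a swap-distance budget $D$. Neither penalty decreases with $\alpha$, so either can dwarf a small tail budget.

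We show that, once risk is averaged over time and the half-life is long, the true cost is a constant multiple of $\alpha$. Put $c=1+\eta$ and $\psi=\eta/c$, and define

$$C_{\rm pool}=1+\psi-\psi^K,\qquad C_{\rm cyc}=1+\frac{K-2}{c}.$$

The first factor comes from partial pooling: each regime receives its own threshold, but that threshold depends on the other regimes. The second comes from forgetting: dangerous regimes can return just after their weight has decayed. For three regimes, the worst case is exactly the larger of the two.

The contributions are as follows.

1. For exchangeable data, bounded losses and no age decay, we prove a finite-sample bound with factor $C_{\rm pool}$ (Theorem 1). This factor is sharp for every $K$ and $\eta$.
2. When a predictable label determines the conditional risk curve and a conditional $p$-th moment is bounded, we prove a multiplicative bound on time-averaged risk, with an explicit remainder (Theorem 2). Under stationarity, it bounds the risk of a single forecast.
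3. We construct stationary examples showing that its constant is optimal in the long-half-life limit when $K\le3$ or $\eta\le K-2$ (Theorem 3).

Sections 2–4 cover earlier work, the model and the proof method. Section 5 contains the results and proofs.

## 2. Related Work

### 2.1. Weighted Calibration Under Dependence

Conformal risk control is due to Angelopoulos et al. [2]. Barber et al. [3] introduced the weighted swap bound for coverage, and Farinhas et al. [4] extended it to bounded monotone losses. Age-weighted value-at-risk goes back to Boudoukh et al. [5].

Besides [1], the closest work is that of Schmitt [6], who combines exponential decay with regime similarity. He proves an additive total-variation bound conditional on the regime path, and notes that the method lacks the long-run guarantee of feedback schemes. Barber and Pananjady [7] obtain sharp coverage bounds for unweighted calibration under β-mixing. Those bounds are informative when dependence decays well within the window, whereas our regimes may change on any time scale.

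### 2.2. Localisation and Feedback

Similarity weights are known to break marginal validity. Guan [8] and Hore and Barber [9] modify the procedure to restore it, and calibration entirely within groups also avoids the problem under exchangeability [10]. Feedback methods such as [11] control long-run error on arbitrary sequences. Our question concerns the unmodified weighted controller, which has no feedback.

### 2.3. Research Gap and Provenance

We know of no earlier determination of the worst-case inflation caused by a finite regime boost. Table 1 separates the borrowed tools from the new arguments.

**Table 1.** Provenance of the results.

| Result | Existing tool | New element |
|---|---|---|
| Theorem 1 | Symmetric oracle [2] | Sharp recursion across regimes |
| Propositions 1 and 2 | Storage functions [12] | Explicit potentials for boosted calibration |
| Theorem 2 | Bracketing; lower tails of non-negative sums [13] | Multiplicative bound without mixing |
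| Theorem 3 | Weak law of large numbers | Two extremal families |

## 3. Preliminaries and Assumptions

### 3.1. Loss and Controller

Let $S_t$ be the realised loss minus the predicted value-at-risk, divided by the predicted tail gap. The calibration loss deployed in [1] is

$$\ell_t(\lambda)=a\,\mathbf 1\{S_t>\lambda\}+b\min\{(S_t-\lambda)_+,M\},\qquad B=a+bM>0, \tag{1}$$

with $a,b\ge0$ and $0<M<\infty$. Our upper bounds allow any non-negative, non-increasing, right-continuous loss that tends to $\ell_t(\infty)=0$.

Fix $K\ge2$ and labels $r_t\in\{1,\dots,K\}$. Write $\varrho=2^{-1/h}$, $\varepsilon=1-\varrho$ and $\gamma=\log(1/\varrho)$. Given a budget $\alpha>0$, a boost $\eta\ge0$, a window $n$ and a margin $\nu\ge0$, the controller selects

$$\widehat\lambda_t=\inf\Big\{\lambda\ge0:\ \sum_{s=t-n}^{t-1}\varrho^{t-s}\big(1+\eta\mathbf 1\{r_s=r_t\}\big)\big(\ell_s(\lambda)-\alpha\big)+\nu\le0\Big\}, \tag{2}$$

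with $\inf\emptyset=\infty$. The choice $\nu=B-\alpha$ gives Equations (5) and (6) of [1]. For every $\nu\ge 0$, the sum in (2) is non-positive at $\widehat\lambda_t$.

### 3.2. Assumptions

**Assumption 1** (Regime model)**.** *There are a filtration $(\mathcal G_t)$ and deterministic curves $R_1,\dots,R_K$ such that $\ell_t$ is $\mathcal G_t$-measurable, $r_t$ is $\mathcal G_{t-1}$-measurable, and $\mathbb E[\ell_t(\lambda)\mid\mathcal G_{t-1}]=R_{r_t}(\lambda)$ for every $\lambda$.*

**Assumption 2** (Tail moment)**.** *For some $p\in(1,2]$ and $\sigma>0$, $\mathbb E[\ell_t(0)^p\mid\mathcal G_{t-1}]\le\sigma^p$ almost surely.*

Assumption 1 strengthens the regime model of [1] by conditioning on the whole past. In exchange, the labels may depend arbitrarily on past losses and need not mix. Assumption 2 holds for (1) with $p=2$ and $\sigma=B$. It also allows unclipped heavy-tailed severities.

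Set $R_k=0$ for labels that never occur. Then each $R_k$ is non-increasing, right-continuous, at most $\sigma$, and tends to zero. Approximating $\widehat\lambda_t$ from the right by dyadic values gives

$$\mathbb E[\ell_t(\widehat\lambda_t)]=\mathbb E[R_{r_t}(\widehat\lambda_t)].$$

### 3.3. Worst-Case Inflation

**Definition 1.** *For the loss (1), with $\nu=B-\alpha$ and $n=\lceil h^2\rceil$, put*

$$W(K,\eta)=\sup_{0<\alpha<B}\ \limsup_{h\to\infty}\ \sup_{\mathbb P}\ \frac{\mathbb E[\ell_{n+1}(\widehat\lambda_{n+1})]}{\alpha},$$

*where $\mathbb P$ ranges over strictly stationary processes $(r_t,S_t)$ satisfying Assumption 1.*

## 4. Methodology

We first study a deterministic problem. Its state $\pi$ holds the discounted regime frequencies. A coordinate $x_k$ represents the relative excess risk $R_k(\lambda)/\theta-1$ at a level $\theta>0$.

**Definition 2** (Risk path)**.** *A risk path $\Gamma$ is the image of a continuous, coordinatewise non-increasing curve from a point of $(0,\infty)^K$ to $(-1,\dots,-1)$. A point $x\in\Gamma$ precedes $x'\in\Gamma$ if $x\ge x'$ coordinatewise.*

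The sets $\{x\in\Gamma:x_k\le0\}$ are nested. We number the regimes so that, on $\Gamma$,

$$x_k\le0\ \Longrightarrow\ x_j\le0\quad\text{for all }j\le k. \tag{3}$$

For a probability vector $\pi$ with positive entries, put

$$o_k=\frac{\pi_k}{1-\pi_k},\qquad F_k(\pi,x)=c\,\pi_kx_k+\sum_{j\ne k}\pi_jx_j .$$

Exactly one point $x^{[k]}(\pi)\in\Gamma$ satisfies $F_k=0$. Its $k$-th coordinate, denoted $e_k(\pi)$, is the relative excess of the noiseless controller in regime $k$. Every $x\in\Gamma$ with $F_k(\pi,x)\le0$ has $x_k\le e_k(\pi)$. By (3), $e_1\le0$.

**Definition 3** (Certificate)**.** *A certificate of value $J\ge K-2$ is a $C^1$ function $\Phi$ of $(\pi_2,\dots,\pi_K)$ with $\sum_{k\ge2}\log\pi_k\le\Phi\le0$, whose derivatives $\Phi_k=\pi_k\,\partial\Phi/\partial\pi_k$ satisfy*

$$c\,o_ke_k\le\Phi_k\le1\quad(k\ge2), \tag{P1}$$

$$c\,e_1+\sum_{k\ge2}\Phi_k\le J. \tag{P2}$$

While regime $k$ is active, the frequencies follow the flow $\dot\pi=\mathbf 1_k-\pi$, where $\mathbf 1_k$ is the $k$-th unit vector.

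**Lemma 1** (Telescoping)**.** *Along this flow, a certificate satisfies $c\,e_k\le J+\dot\Phi$.*

**Proof.** The derivative of $\log\pi_j$ is $1/o_k$ for $j=k$ and $-1$ otherwise. For $k\ge2$, (P1) gives $\dot\Phi\ge\Phi_k/o_k-(K-2)\ge c\,e_k-J$. For $k=1$, we have $\dot\Phi=-\sum_{j\ge2}\Phi_j$, and the claim is (P2). □

A certificate thus limits the long-run inflation to $1+J/c$ on every label sequence.

## 5. Theoretical Analysis

### 5.1. The Cost of Partial Pooling Under Exchangeability

**Theorem 1** (Exchangeable bound)**.** *Suppose the pairs $(r_s,\ell_s)$, $1\le s\le n+1$, are exchangeable and the losses are at most $B>\alpha$. Use (2) with $\varrho=1$ and $\nu=B-\alpha$. Then*

$$\mathbb E[\ell_{n+1}(\widehat\lambda_{n+1})]\le C_{\rm pool}\,\theta,\qquad \theta=\alpha+\frac{\eta(B-\alpha)}{n+1}.$$

**Proof.** *One oracle per regime.* Let $\lambda_k^*$ be the smallest $\lambda\ge0$ with

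$$\sum_{s=1}^{n+1}\big(1+\eta\mathbf 1\{r_s=k\}\big)\big(\ell_s(\lambda)-\theta\big)\le0. \tag{4}$$

Suppose $\widehat\lambda_{n+1}$ is finite. Replacing the margin in (2) by the test term $c(\ell_{n+1}-\alpha)$ increases the left side by at most $\eta(B-\alpha)$. Replacing $\alpha$ by $\theta$ then decreases it by at least that much. Hence $\widehat\lambda_{n+1}\ge\lambda^*_{r_{n+1}}$, which also holds when $\widehat\lambda_{n+1}=\infty$.

The oracles are symmetric in the data. By exchangeability, the risk is therefore at most the expectation of $(n+1)^{-1}\sum_s\ell_s(\lambda^*_{r_s})$.

*Recursion.* Fix the data and, for this proof only, number the regimes so that $\lambda_1^*\ge\dots\ge\lambda_K^*$. Let $\pi_k$ be their empirical frequencies, and put $X_k=(n+1)^{-1}\sum_{s:r_s\le k}\ell_s(\lambda^*_{r_s})$, with $X_0=0$. Monotonicity, non-negativity and (4) give

$$X_{k-1}+c(X_k-X_{k-1})\le\theta(1+\eta\pi_k).$$

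Equivalently, $X_k\le\psi X_{k-1}+\theta(1-\psi+\psi\pi_k)$. Iterating and using $\sum_k\pi_k=1$ yields $X_K\le\theta(1-\psi^K+\psi)$. □

### 5.2. A Certificate for Any Number of Regimes

**Proposition 1.** *Every risk path has a certificate of value $\max\{K-2,(K-1)\psi\}$.*

**Proof.** Put $d(x)=\max_j(-x_j)$ and define the continuous functions

$$Y_k(o)=\max_{x\in\Gamma}\big[\min\{d(x),\,c\,o\,x_k\}\big]_+\in[0,1].$$

Take

$$\Phi=-\sum_{k\ge2}\int_{\pi_k}^1Y_k\Big(\frac v{1-v}\Big)\frac{dv}v,$$

so that $\Phi_k=Y_k(o_k)$. At $x^{[k]}$, the number $c\,o_kx_k$ is a weighted average of the $-x_j$ with $j\ne k$. It is therefore at most $d(x)$, which proves (P1).

For (P2), first note that

$$x\in\Gamma,\ x_2\le0\quad\Longrightarrow\quad\sup_oY_2(o)\le-x_1. \tag{5}$$

Indeed, a point $x'$ with $x_2'>0$ precedes $x$. By (3), all its coordinates except possibly the first are positive, so $d(x')\le-x_1$.

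Now let $x=x^{[1]}$ and $y=-x_1=-e_1\ge0$. If $\Phi_k\le y$ for some $k\ge2$, then $\sum_k\Phi_k-cy\le K-2$.

Otherwise, (5) and (3) force $x_k>0$ for all $k\ge2$, so $d(x)=y$. A maximiser $x'$ in $Y_k(o_k)$ has $d(x')>y$ and thus comes after $x$. Hence $\Phi_k\le c\,o_kx_k$. Since $F_1(\pi,x)=0$ and $\pi_1\le1-\pi_k$,

$$cy=\sum_{k\ge2}\frac{\pi_kx_k}{\pi_1}\ge\sum_{k\ge2}o_kx_k\ge\frac1c\sum_{k\ge2}\Phi_k .$$

Thus (P2) holds with

$$J=\max\Big\{K-2,\ \psi\sum_{k\ge2}\sup_oY_k(o)\Big\}, \tag{6}$$

and hence with the stated value. □

### 5.3. The Sharp Certificate for Three Regimes

Proposition 1 ignores the fact that regimes 2 and 3 consume each other's budget. The next potential records this interaction.

**Proposition 2.** *For $K=3$, every risk path has a certificate of value $J=\max\{1,\psi+\psi^2\}$.*

**Proof.** Proposition 1 covers $\eta\le1$. Assume $\eta>1$ and set $\iota=\min\{1/c,\,1-1/\eta\}$. Then $0<\iota\le1/c<1/2<\psi$, and

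$$J=\psi(2-\iota),\qquad(1+\psi)\iota\le\psi,\qquad\frac2c+\frac\iota2\le1. \tag{7}$$

The second relation follows from $\iota+\psi\iota\le1/c+\psi(1-1/\eta)=\psi$. The third follows from $(\eta-1)/(2\eta)\le(\eta-1)/c$. Throughout, $\{j,k\}=\{2,3\}$.

*Step 1 (two reference points).* Let $\bar x$ be the first point of $\Gamma$ with $\bar x_1=-1/c$. If $\bar x_2\le0$, then (5) and (6) give a certificate of value $\max\{1,\psi(1+1/c)\}=1$. We may therefore assume $\bar x_2,\bar x_3>0$.

From $\bar x$ onwards, define $\tau_k\in[0,1]$ by

$$\frac{(x_k)_+}{\bar x_k}=\frac{\tau_k}{1-\iota+\iota\tau_k}.$$

The right side is an increasing homeomorphism of $[0,1]$, so $\tau_2+\tau_3$ falls continuously from 2 to 0. Let $x^*$ be the first point where the sum equals 1, and fix $\tau_2,\tau_3$ at their values there. Coordinates 2 and 3 are positive before $x^*$, so they are non-negative at $x^*$.

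Put $U_k=1-\iota+\iota\tau_k$ and $\mu_k=\tau_k/U_k\in[0,1]$. Then

$$x_k^*=\mu_k\bar x_k,\qquad\psi\le U_k\le1,\qquad U_2+U_3=2-\iota,\qquad1-U_k=\iota\tau_j=\iota\mu_jU_j. \tag{8}$$

*Step 2 (the potential).* Write $A_k(v)=c\,\bar x_kv/(1-v)$ and $A_k=A_k(\pi_k)$. Define

$$V_j=\pi_j(1+c\bar x_j)=\pi_j+(1-\pi_j)A_j,\qquad\delta_k=\iota\mu_j(U_j-V_j)_+\in[0,1-U_k].$$

For $A\ge0$ and $0\le\delta\le1-U_k$, let

$$G_k(A,\delta)=\max\Big\{\frac1c,\ \min\Big(A,1,\psi U_k+\frac Ac\Big),\ \min(A,U_k+\delta)\Big\}.$$

Since $\min(A,U_k+\delta)\le\psi(U_k+\delta)+A/c$, we have

$$G_k(A,\delta)\le\max\{1/c,\min(A,1)\},\qquad G_k(A,\delta)\le G_k(A,0)+\psi\delta. \tag{9}$$

Away from its breakpoints, $\partial_\delta G_k=\mathbf 1\{U_k+\delta<A<U_k+c\delta\}$. The potential is

$$\Phi=-\sum_{k=2}^3\int_{\pi_k}^1G_k\big(A_k(v),\delta_k\big)\frac{dv}v .$$

Its integrands $G_k$ lie in $[0,1]$, which gives the required bounds on $\Phi$. Differentiation gives $\Phi_j=G_j(A_j,\delta_j)+H_j$, where

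$$H_j=\iota\mu_jV_j\int_{\pi_k}^1\mathbf 1\{U_k+\delta_k<A_k(v)<U_k+c\delta_k\}\frac{dv}v\ \ge0.$$

This term is continuous and vanishes when $\delta_k=0$, so $\Phi$ is $C^1$.

Because $dv/v\le dA_k(v)/A_k(v)$, the last integral is at most $\eta\delta_k/U_k\le c\delta_k$. Hence $H_j\le V_j\delta_k$. If $\delta_k>0$, then $A_j\le V_j<U_j\le1$. Consequently,

$$H_j\le\delta_k\le\iota(U_j-A_j)_+,\qquad H_j\le\frac\iota4,\qquad H_j\le\frac{A_j+\pi_j}c. \tag{10}$$

*Step 3 (condition P1).* By (9) and (10),

$$\Phi_k\le\max\{1/c+\iota/4,\ \min(A_k,1)+(1-A_k)_+\}\le1.$$

For the lower bound, let $x=x^{[k]}$ and $u=c\,o_kx_k$. Since $F_k=0$ and all coordinates are at least $-1$,

$$u=-\frac{\pi_1x_1+\pi_jx_j}{\pi_1+\pi_j}\le1-\pi_j(1+x_j)\le1.$$

It suffices to show $u\le G_k(A_k,\delta_k)$ when $u>0$. There are three positions for $x$.

- If $x$ precedes $\bar x$, then $-x_1\le1/c$ and $x_j>0$, so $u\le1/c$.
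- If $x$ lies between $\bar x$ and $x^*$, then $u\le A_k$. Also $\pi_j(1+x_j)\ge\pi_j(1+\mu_j\bar x_j)\ge\iota\mu_jV_j$. By (8), $u\le1-\iota\mu_jV_j\le U_k+\delta_k$.
- If $x$ comes after $x^*$, then $0<u\le\mu_kA_k\le A_k$. Using $u\le1$, $U_k\ge\tau_k$ and (8),
$$\psi U_k+\frac{A_k}c\ge uU_k\Big(1+\frac{\tau_j}{c\tau_k}\Big)\ge u\Big(U_k+\frac{\tau_j}c\Big)\ge u.$$

In each case, $u$ is bounded by one of the three entries defining $G_k$.

*Step 4 (condition P2).* Let $y=-e_1\ge0$. If $y\ge1/c$, then $\Phi_2+\Phi_3-cy\le1\le J$. Otherwise $x^{[1]}$ precedes $\bar x$. Since $(1-\pi_k)/\pi_1\ge1+\pi_j$,

$$cy\ge\frac{\pi_2\bar x_2+\pi_3\bar x_3}{\pi_1}\ge\frac{A_2(1+\pi_3)+A_3(1+\pi_2)}c. \tag{11}$$

Suppose first that $A_2,A_3\ge1/c$. Then

$$G_j(A_j,0)\le\min\Big(A_j,\psi U_j+\frac{A_j}c\Big)=\psi U_j+\frac{A_j}c-\psi(U_j-A_j)_+.$$

Relations (7)–(11) now give

$$\Phi_2+\Phi_3\le\sum_{j=2}^3\Big[G_j(A_j,0)+(1+\psi)\iota(U_j-A_j)_+\Big]\le\psi(2-\iota)+\frac{A_2+A_3}c\le J+cy.$$

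If $A_2,A_3<1/c$, then $\Phi_2+\Phi_3\le2/c+\iota/2\le1$ by (9), (10) and (7).

Finally, suppose $A_j<1/c\le A_k$, and put $w=\min(A_k,1)$. Use (9), the first bound in (10) for $H_k$, and a convex combination of the other two for $H_j$:

$$\Phi_k\le w+\iota(1-w),\qquad\Phi_j\le\frac1c+\frac{w(A_j+\pi_j)}c+(1-w)\frac\iota4.$$

By (11), $cy\ge(w+w\pi_j+A_j)/c$. Therefore

$$\Phi_2+\Phi_3-cy\le\frac1c+\psi w+\frac54\iota(1-w)\le\frac1c+\psi=1,$$

where we used $\tfrac54\iota\le(1+\psi)\iota\le\psi$. □

### 5.4. Finite-Sample Risk Under Arbitrary Switching

**Lemma 2** (One-sided deviation)**.** *Under Assumptions 1 and 2, fix $t>n$ and put $\omega_i=\varepsilon\varrho^{i-1}$. With probability at least $1-\varepsilon$, for all $k$ and all $\lambda\in[0,\infty]$,*

$$\sum_{s=t-n}^{t-1}\omega_{t-s}\big(1+\eta\mathbf 1\{r_s=k\}\big)\big(R_{r_s}(\lambda)-\ell_s(\lambda)\big)\le\chi:=c\sigma\Big[3\big(\varepsilon\log(K/\varepsilon)\big)^{(p-1)/p}+\varepsilon\Big].$$

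**Proof.** Fix $k$ and $\lambda$, and call the left side $Z$. Its weights are predictable, and their $p$-th powers sum to at most $c^p\varepsilon^{p-1}$. For $z\ge0$ we have $e^{-z}\le1-z+z^p$. Successive conditioning therefore gives, for $\zeta>0$,

$$\mathbb E\,e^{\zeta Z}\le\exp\{(\zeta c\sigma)^p\varepsilon^{p-1}\}.$$

Choose $\zeta$ so that this exponent equals $\log(K/\varepsilon)$. Markov's inequality yields

$$\mathbb P(Z>\chi-c\sigma\varepsilon)\le\varepsilon^2/K^2.$$

The same argument applies to left limits in $\lambda$.

Let $N=\lceil1/\varepsilon\rceil$. Take as grid points the numbers $\min\{\lambda\ge0:R_j(\lambda)\le i\sigma/N\}$, for $j\le K$ and $1\le i<N$. There are at most $K/\varepsilon$ of them. With probability at least $1-\varepsilon$, the bound $Z\le\chi-c\sigma\varepsilon$ holds for all $k$ at the left limits of all positive grid points.

Given $\lambda$, let $\lambda'$ be the first grid point strictly above it. Then $\ell_s(\lambda)\ge\ell_s(\lambda'-)$ and $R_j(\lambda)\le R_j(\lambda'-)+\sigma/N$ for every $j$. Passing from $\lambda'-$ to $\lambda$ thus adds at most $c\sigma\varepsilon$ to $Z$. If there is no such grid point, every $R_j(\lambda)$ is at most $\sigma/N$, so $Z\le c\sigma\varepsilon$. □

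Propositions 1 and 2 supply certificates with $1+J/c=\overline C$, where

$$\overline C=\begin{cases}\max\{C_{\rm cyc},\,C_{\rm pool}\},&K=3,\\ \max\{C_{\rm cyc},\,1+(K-1)\psi/c\},&K\ne3.\end{cases}$$

**Theorem 2** (Multiplicative risk bound)**.** *Under Assumptions 1 and 2, put $\xi=\chi+c\sigma(\varepsilon+\varrho^n)$. For every $\nu\ge0$ and $T\ge1$,*

$$\frac1T\sum_{t=n+1}^{n+T}\mathbb E[\ell_t(\widehat\lambda_t)]\le(\alpha+\xi)\Big(\overline C+\frac{\overline Cn+2hK\log K}T\Big)+\sigma\varepsilon.$$

*If $(r_t,\ell_t)$ is also strictly stationary, then*

$$\mathbb E[\ell_{n+1}(\widehat\lambda_{n+1})]\le\overline C(\alpha+\xi)+\sigma\varepsilon. \tag{12}$$

For fixed $K,\eta,p,\sigma$ and $n\ge h\log_2h$, the right side of (12) is $\overline C\alpha+O\big((\log h/h)^{(p-1)/p}\big)$.

**Proof.** *The deterministic bound.* Put $\theta=\alpha+\xi$ and $R=(R_1,\dots,R_K)$. Complete the curve $R(\lambda)/\theta-\mathbf 1$, $\lambda\in[0,\infty]$, to a risk path: fill its jumps with segments and prepend a segment from $(\sigma/\theta)\mathbf 1$. Let $\Phi$ be its certificate.

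Start from the uniform vector $\pi^0$ and set $\pi^t=\varrho\pi^{t-1}+\varepsilon\mathbf 1_{r_t}$. This step is the flow of Lemma 1 run for time $\gamma$. Let $Q_t$ be the time average of $1+e_{r_t}$ over the step. Then

$$0\le Q_t\le\overline C+\frac{\Phi(\pi^t)-\Phi(\pi^{t-1})}{c\gamma}.$$

Since $\Phi\le0$, $\Phi(\pi^0)\ge-K\log K$ and $1/\gamma\le2h$, every label sequence satisfies

$$\sum_{t=n+1}^{n+T}Q_t\le\sum_{t=1}^{n+T}Q_t\le\overline C(n+T)+2hK\log K. \tag{13}$$

*Comparison with the controller.* For $t>n$,

$$\pi^{t-1}=\sum_{i=1}^n\omega_i\mathbf 1_{r_{t-i}}+\varrho^n\pi^{t-1-n}.$$

On the event of Lemma 2, the selection rule gives

$$F_{r_t}\big(\pi^{t-1},R(\widehat\lambda_t)-\alpha\mathbf 1\big)\le\chi+c\sigma\varrho^n.$$

At $\pi^t$, the bound increases by at most $c\sigma\varepsilon$. Both values are thus at most $\xi$.

The function $F_{r_t}$ is linear in $\pi$ and satisfies $F_{r_t}(\pi,\mathbf 1)\ge1$. Hence $F_{r_t}(\pi,R(\widehat\lambda_t)/\theta-\mathbf 1)\le0$ throughout the step, and so $R_{r_t}(\widehat\lambda_t)\le\theta Q_t$.

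Off the event, which has probability at most $\varepsilon$, the conditional risk is at most $\sigma$. Taking expectations and applying (13) proves the first claim. Under stationarity, the expected losses are all equal, and $T\to\infty$ gives (12). □

### 5.5. Matching Examples

A *ladder model* for the loss (1) is specified by heights $B_1,\dots,B_K\in[0,B]$. In regime $k$, with probability $B_k/B$, the score is uniform on $[k(M+1)-1,\,k(M+1)]$. Otherwise it is zero. Scores are independent given the labels. As $\lambda$ grows, $R_1$ falls continuously from $B_1$ to zero, then $R_2$ falls from $B_2$ to zero, and so on.

The labels follow a periodic, piecewise constant probability vector $m(u)$ with period $P$. Draw $\Theta$ uniformly from $[0,P)$ and, given $\Theta$, draw the $r_t$ independently with laws $m(\Theta+\gamma t)$. The process is stationary. It satisfies Assumption 1 when the phase and labels are included in $\mathcal G_0$.

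**Lemma 3** (Risk of a ladder model)**.** *Put $\pi(u)=\int_0^\infty e^{-z}m(u-z)\,dz$ and*

$$\mathcal R_k(\pi)=\min\Big\{B_k,\ \frac{\big[\alpha(1+\eta\pi_k)-\sum_{j>k}\pi_jB_j\big]_+}{c\,\pi_k}\Big\}. \tag{14}$$

*In the setting of Definition 1, omitting regimes that never occur,*

$$\liminf_{h\to\infty}\mathbb E[\ell_{n+1}(\widehat\lambda_{n+1})]\ge\frac1P\int_0^P\sum_km_k(u)\,\mathcal R_k(\pi(u))\,du.$$

*For constant $m$, the same bound holds with $\varrho=1$ as $n\to\infty$.*

**Proof.** Condition on phase $u$ and label $k$ at the test time. For $0<v<\mathcal R_k(\pi(u))$, choose $\lambda_v$ with $R_k(\lambda_v)=v$. Then $R_j(\lambda_v)$ equals zero for $j<k$ and $B_j$ for $j>k$. By (14),

$$F_k\big(\pi(u),R(\lambda_v)-\alpha\mathbf 1\big)<0.$$

Evaluate the constraint in (2) at $\lambda_v$ and multiply it by $\varepsilon/\varrho$. Its mean converges to this negative number. Its terms are conditionally independent, so its variance is $O(\varepsilon)$.

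Thus, with probability tending to one, $\widehat\lambda_{n+1}\le\lambda_v$ and $R_k(\widehat\lambda_{n+1})\ge v$. Let $v$ increase to $\mathcal R_k$ and apply Fatou's lemma. For $\varrho=1$, normalise by $1/n$ instead. □

**Theorem 3** (Sharp inflation)**.** *For the loss (1), all $K\ge2$ and all $\eta\ge0$,*

$$\max\{C_{\rm cyc},C_{\rm pool}\}\le W(K,\eta)\le\overline C.$$

*The bounds coincide if $K\le3$ or $\eta\le K-2$. Otherwise they differ by at most $1/(4(K-1))$. In particular,*

$$W(3,\eta)=\begin{cases}1+\dfrac1{1+\eta},&0\le\eta\le\dfrac{1+\sqrt5}2,\\[2mm]1+\psi-\psi^3,&\eta\ge\dfrac{1+\sqrt5}2.\end{cases}$$

*Moreover, the factor $C_{\rm pool}$ in Theorem 1 cannot be replaced by a smaller function of $(K,\eta)$.*

**Proof.** The upper bound follows from (12).

*Independent example.* Take every $B_k=B$ and the constant schedule $m=\pi$, where (with $0^0=1$)

$$\pi_k=\frac{\alpha\,\psi^{K-k}}{cB}\quad(k\ge2),\qquad\pi_1=1-\frac\alpha B(1-\psi^{K-1}).$$

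For $k\ge2$,

$$B\sum_{j>k}\pi_j+cB\pi_k=\alpha(1-\psi^{K-k})+\alpha\psi^{K-k}=\alpha,$$

so $\mathcal R_k=B$. These regimes contribute $\alpha(1-\psi^{K-1})$ in total. For small $\alpha$, regime 1 contributes $\alpha(\psi^{K-1}+\eta\pi_1)/c$.

As $\alpha\downarrow0$, the sum divided by $\alpha$ tends to $C_{\rm pool}$. The pairs $(r_t,S_t)$ are independent and identically distributed, so this also proves the assertion about Theorem 1.

*Cyclic example.* Take $B_1=0$, $B_K=\alpha$, and $B_k=B$ for $1<k<K$. Put $\Lambda=\log(B/\alpha)$, and let $\alpha$ be small. Each period spends time $\Lambda$ in regime $K$, then $\sqrt\Lambda$ in regime 1, then one unit in each of $2,\dots,K-1$ in increasing order.

By (14), $\mathcal R_K=\alpha$ at all times. Regime $K$ therefore uses its full budget while the controller forgets the dangerous regimes.

Consider time $z\in(0,1)$ into the spell of a regime $1<k<K$. Regimes $k+1,\dots,K-1$ have been absent for at least $\Lambda+\sqrt\Lambda$, and regime $K$ for at least $\sqrt\Lambda$. Hence

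$$\sum_{j>k}\pi_jB_j\le Be^{-\Lambda-\sqrt\Lambda}+\alpha e^{-\sqrt\Lambda}=2\alpha e^{-\sqrt\Lambda},\qquad\pi_k\le z+e^{-\Lambda}.$$

It follows that

$$\mathcal R_k\ge\frac{\alpha(1-2e^{-\sqrt\Lambda})}{c\,(z+e^{-\Lambda})},$$

since the right side is at most $B$. Its integral over the spell is at least $\alpha(1-2e^{-\sqrt\Lambda})\Lambda/c$. Lemma 3 gives

$$W(K,\eta)\ge\frac{\Lambda\big[1+(K-2)(1-2e^{-\sqrt\Lambda})/c\big]}{\Lambda+\sqrt\Lambda+K-2},$$

which tends to $C_{\rm cyc}$ as $\alpha\downarrow0$.

*Comparison of the bounds.* For $K=2$, we have $1+\psi/c=C_{\rm pool}$. For $K=3$, the bounds agree by definition, and $C_{\rm pool}\ge C_{\rm cyc}$ exactly when $\eta^2\ge\eta+1$.

For $K\ge4$, the condition $\eta\le K-2$ is equivalent to $(K-1)\psi\le K-2$, which gives $\overline C=C_{\rm cyc}$. In the remaining range,

$$\overline C-C_{\rm cyc}=\frac1c\Big(1-\frac{K-1}c\Big)\le\frac1{4(K-1)}.\qquad\square$$

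**Remark 1** (Mixing examples)**.** Redraw the phase uniformly with probability $n^{-2}$ at each step. The resulting process is stationary and geometrically β-mixing, at a rate depending on $h$. Its risk changes by at most $B(n+1)/n^2$. The lower bounds therefore persist under the qualitative mixing assumption of [1].

## 6. Discussion

For three regimes and $\eta=2$, Theorem 3 gives $W=37/27$. Our examples approach this value as $\alpha/B\to0$, but the bias is already present at the values $\alpha=0.05$ and $B=0.1$ used in [1]. Take an independent ladder model with all heights $B$ and frequencies $(5/8,1/8,1/4)$. Equation (14) gives regime risks $(0.04,0.1,0.1)$, so the limiting risk is at least $0.0625$. This is a 25% overrun with no temporal dependence.

The results also indicate how to choose the boost. To ensure $W\le1+\kappa$, it is necessary that $1+\eta\ge(K-2)/\kappa$ and sufficient that $1+\eta\ge(K-1)/\kappa$. Setting $a=1$ and $b=0$ turns all these conclusions into statements about value-at-risk violation rates.

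The results have four limitations.

- The guarantee averages over time or over the stationary regime law. It is not conditional on the current regime.
- Assumption 1 excludes dependence that changes the conditional risk within a labelled regime.
- The remainder in Theorem 2 is not optimised and is numerically uninformative at the half-life $h=250$ used in [1].
- The exact constant remains open for $K\ge4$ and $\eta>K-2$. We conjecture that the lower bound in Theorem 3 is correct there too.

## 7. Conclusions

When predictable labels determine the conditional risk and a conditional $p$-th moment is bounded, regime-boosted calibration has a multiplicative average-risk guarantee, up to a remainder that vanishes for long half-lives and windows. The constant depends on neither the distance between regimes nor a loss bound. For three regimes it is optimal, and the extremal mechanism changes from forgetting to partial pooling when the boost crosses the golden ratio.

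## References

1. Ye, Y.; Qiu, X.; Zhu, K.; Ladikas, M. Finite-Sample Conformal Risk Bounds for Joint Value-at-Risk and Expected-Shortfall Forecasting Under Non-Exchangeable Financial Time Series. *Mathematics* **2026**.
2. Angelopoulos, A.N.; Bates, S.; Fisch, A.; Lei, L.; Schuster, T. Conformal Risk Control. In *Proceedings of ICLR*, 2024.
3. Barber, R.F.; Candès, E.J.; Ramdas, A.; Tibshirani, R.J. Conformal prediction beyond exchangeability. *Ann. Stat.* **2023**, *51*, 816–845.
4. Farinhas, A.; Zerva, C.; Ulmer, D.; Martins, A.F.T. Non-Exchangeable Conformal Risk Control. In *Proceedings of ICLR*, 2024.
5. Boudoukh, J.; Richardson, M.; Whitelaw, R. The best of both worlds. *Risk* **1998**, *11*, 64–67.
6. Schmitt, M. Taming Tail Risk in Financial Markets: Conformal Calibration for Nonstationary Portfolio VaR. *arXiv* **2026**, arXiv:2602.03903.
7. Barber, R.F.; Pananjady, A. Predictive inference for time series: Why is split conformal effective despite temporal dependence? *arXiv* **2025**, arXiv:2510.02471.
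8. Guan, L. Localized conformal prediction: A generalized inference framework for conformal prediction. *Biometrika* **2023**, *110*, 33–50.
9. Hore, R.; Barber, R.F. Conformal prediction with local weights: Randomization enables robust guarantees. *J. R. Stat. Soc. B* **2025**, *87*, 549–578.
10. Vovk, V. Conditional validity of inductive conformal predictors. In *Proceedings of ACML*, 2012.
11. Gibbs, I.; Candès, E.J. Adaptive Conformal Inference Under Distribution Shift. In *Proceedings of NeurIPS*, 2021.
12. Willems, J.C. Dissipative dynamical systems, Part I: General theory. *Arch. Ration. Mech. Anal.* **1972**, *45*, 321–351.
13. Maurer, A. A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.* **2003**, *4*, 15.
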